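# Block-Tree Inequalities for the Edge-Weighted Clique Problem: worst-case strength, lower bounds and rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal P_C(b)$ be the convex hull of the node–edge incidence vectors of the cliques of $K_n$ with at most $b$ nodes. Macambira and de Souza generalized the tree inequalities of this polytope to block-tree inequalities. We determine, up to absolute constants, how much this generalization gains and how much is left to gain. We consider valid inequalities with nonnegative edge coefficients and right-hand side zero. Each is a lower bound on the weight of a cut, and its strength is the factor by which a relaxation can miss that bound. Relative to the nonnegativity, linking, cut triangle, star and tree inequalities, the largest strength is $\Theta(\sqrt b)$, already for supports that are trees. With the block-tree inequalities added, it falls to $\Theta(\log b)$, and to $\Theta(\log\min\{b,h\})$ for supports without a $K_h$ minor. In particular it is bounded for planar supports. The lower bounds persist when every valid inequality of the Boolean Quadric Polytope is added.

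**Key Words:** Edge-Weighted Cliques, Block-Tree Inequalities, Integrality Gap, Boolean Quadric Polytope, Graph Minors

## 1 Introduction

Given weights on the edges of the complete graph $K_n=(V,E)$ and an integer $b$, the Maximum Edge-Weighted Clique Problem (MEWCP) asks for a heaviest clique with at most $b$ nodes. Its formulation with node and edge variables defines a polytope $\mathcal P_C(b)$, contained in the Boolean Quadric Polytope $\mathcal P_B$ of Padberg [18].

Two kinds of inequalities are used for $\mathcal P_C(b)$. Some, such as the $(\alpha,\beta)$-inequalities of [16], are valid for $\mathcal P_B$ and ignore $b$. Others express the size bound, starting with the star and tree inequalities [13, 19]. Macambira and de Souza [16], adapting an idea from the equicut polytope [6], showed that certain sums of nonvalid tree inequalities are valid. They called these sums *block-tree inequalities* and left their usefulness open. Further families appear in [7, 12, 20]. We know of no earlier worst-case analysis of the block-tree inequalities.

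We give such an analysis, in the manner of Goemans [9]. Star, tree and block-tree inequalities have nonnegative edge coefficients and right-hand side zero. Every valid inequality of this form says that small node sets have heavy cuts, so we call it an *expansion inequality*. Its *strength* relative to a relaxation is the factor by which the relaxation can underestimate the cut weight. We find the following worst-case strengths.

| Support of the expansion inequality | Without block-tree inequalities | With block-tree inequalities |
|---|---|---|
| forest or planar graph | $\Theta(\sqrt b)$ | $\Theta(1)$ |
| no $K_h$ minor, $h\ge3$ | $\Theta(\sqrt b)$ | $\Theta(\log\min\{b,h\})$ |
| arbitrary | $\Theta(\sqrt b)$ | $\Theta(\log b)$ |

In both columns the relaxation contains the nonnegativity, linking, cut triangle, star and tree inequalities. The entries do not change if we add the other inequalities of [16] and a complete description of $\mathcal P_B$. Thus the block-tree inequalities gain a factor of order $\sqrt b$ on trees, and no further expansion inequality with planar support gains more than a constant.

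The closest earlier results concern graph partitioning. Star and triangle inequalities give the spreading constraints used for separators [8] and for small-set expansion [1, 2]. These relaxations can be rounded with a loss of $O(\log b)$ [1, 14], or with constant loss when a fixed minor is excluded [2], provided the size bound may be exceeded by a constant factor. Lee [14] obtains an $O(\log b)$-approximation that respects the bound, but his last step calls a bisection algorithm and is not a rounding of the linear program. Our $\sqrt b$ example shows that the spreading constraints cannot pay for that step. Our rounding shows that the block-tree inequalities can. Their role resembles that of the knapsack cover inequalities in [4].

Section 2 defines the relaxations and the measure of strength. Section 3 constructs the examples, and Section 4 proves the rounding theorem. Section 5 combines them and gives two consequences.

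## 2 Relaxations of the Extended Formulation

Throughout, $b\ge2$ and $h\ge3$, and all implied constants are absolute. The incidence vector of $S\subseteq V$ has $x_i=1$ exactly when $i\in S$, and $y_{ij}=x_ix_j$. The polytope $\mathcal P_B$ is the convex hull of all these vectors, and $\mathcal P_C(b)$ is the convex hull of those with $|S|\le b$. For a tree $T$ in $K_n$, let
$$\omega_T(x,y)=\sum_{e\in E(T)}y_e-\sum_{i\in V(T)}(\deg_T(i)-1)x_i .$$
The nonnegativity and linking, cut triangle, star and tree inequalities are, respectively,
$$0\le y_{ij}\le x_i,\qquad y_{ij}+y_{jk}-y_{ik}\le x_j,\qquad \sum_{j\ne i}y_{ij}\le(b-1)x_i,\qquad \omega_T\le0\quad(|V(T)|=b+1). \tag{1}$$

Let $T_1,\dots,T_t$ be trees such that a node lying in two of them lies in all of them. The trees may share edges. Let $N$ be the set of common nodes, and call the components of the forests $T_k-N$ *pieces*.

**Proposition 2.1** ([16, Theorem 4.3]) *The* **block-tree inequality** $\sum_{k=1}^t\omega_{T_k}\le0$ *is valid for $\mathcal P_C(b)$ if and only if deleting any $t-1$ or fewer pieces from $\bigcup_kV(T_k)$ leaves more than $b$ nodes.*

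The remaining family of [16] that depends on $b$ consists of the *tree+(2,1) inequalities* $\omega_T+\omega_1\le1$. We only need to know that here $T$ has $b$ nodes and $\omega_1\le1$ is valid for $\mathcal P_B$.

We compare the following relaxations of $\mathcal P_C(b)$.

- $\mathcal Q_0$ is the cone defined by (1).
- $\mathcal Q_1$ is the cone defined by (1) and all valid block-tree inequalities.
- $\mathcal Q_0^+$ and $\mathcal Q_1^+$ are obtained from these cones by intersecting with $\mathcal P_B$ and adding the tree+(2,1) inequalities.

Every cut used in the experiments of [16] holds on $\mathcal Q_0^+$. Every valid inequality presented in that paper holds on $\mathcal Q_1^+$.

Now put
$$d_{ij}=x_i+x_j-2y_{ij},\qquad d_{ii}=0 .$$
At the incidence vector of $S$, the vector $d$ is the incidence vector of the cut $\delta(S)$. We write $d(T)$ for the sum of $d$ over the edges of $T$.

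An **expansion inequality** is a valid inequality $c\cdot y-\pi\cdot x\le0$ for $\mathcal P_C(b)$ with $c\ge0$. Setting $w=c/2$ and $a_i=w(\delta(i))-\pi_i$, it becomes
$$a\cdot x\le w\cdot d . \tag{2}$$
Validity means that $a(S)\le w(\delta(S))$ whenever $|S|\le b$. The entries of $a$ may have either sign. The *support* is the graph formed by the edges with $w_e>0$.

The **strength** of (2) relative to a relaxation $\mathcal Q\subseteq\mathcal Q_0$ is the least $\lambda\ge1$ such that $a\cdot x\le\lambda\,w\cdot d$ holds on $\mathcal Q$. Shrinking $\mathcal Q$ cannot increase it. Note that strength is a ratio of cut weights, not of MEWCP objective values.

## 3 Lower Bounds

Both examples come from random cuts. A set *separates* two nodes if it contains exactly one of them. A partition separates them if they lie in different parts.

**Lemma 3.1** *Let $n=b+W$ and let $R$ be a random subset of $V$. Put $x_i=\frac12$ and $y_{ij}=\frac12\Pr[R\text{ does not separate }i,j]$. Then $d_{ij}=\Pr[R\text{ separates }i,j]$, and*
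$$\omega_T(x,y)=\tfrac12\,(1-d(T))\quad\text{for every tree }T. \tag{3}$$
*Moreover, $(x,y)\in\mathcal Q_0^+$ provided that*

*(i) $\sum_jd_{ij}\ge W$ for every node $i$, and*

*(ii) $d(T)\ge1$ for every tree $T$ with at least $b$ nodes.*

**Proof:** Choose $R$ or $V\setminus R$ by a fair coin. The expected incidence vector is $(x,y)$, so $(x,y)\in\mathcal P_B$. In particular the first two families in (1) hold. The formula for $d_{ij}$ is immediate. For any tree,
$$\omega_T=\sum_{i\in V(T)}\Big(1-\tfrac12\deg_T(i)\Big)x_i-\tfrac12d(T), \tag{4}$$
and the node coefficients sum to one. This gives (3).

The star inequality at $i$ is equivalent to (i). By (ii) and (3), $\omega_T\le0$ for all trees with $b$ or $b+1$ nodes. This gives the tree inequalities and, since $\omega_1\le1$ on $\mathcal P_B$, the tree+(2,1) inequalities. □

### 3.1 What the Tree Inequalities Miss

**Theorem 3.1** *Let $b\ge8$, $W=\lfloor\sqrt{b/2}\rfloor$ and $n=b+W$. Some valid block-tree inequality, whose support is a tree, has strength at least $W/3$ relative to $\mathcal Q_0^+$.*

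**Proof:** Split $V$ into a set $L$ of $2W$ nodes and two sets $U_0,U_1$ whose sizes differ by at most one. Call $U_0$, $U_1$ and the singletons of $L$ *groups*. Put each group other than $U_0$ into $R$ independently with probability $1/W$, and take the point of Lemma 3.1.

Then $d=0$ inside a group and $d=1/W$ between $U_0$ and any other group. Between two other groups, $d=\frac2W(1-\frac1W)\ge\frac1W$, since $W\ge2$.

No group has more than $n/2$ nodes, so $\sum_jd_{ij}\ge n/(2W)\ge W$. A tree with at least $b$ nodes contains at least $W$ nodes of $L$. Since $b>2W$, it also contains a node outside $L$. It therefore has at least $W$ edges between different groups, and $d(T)\ge1$. Hence the point lies in $\mathcal Q_0^+$.

Let $T_0$ be a spanning tree of $U_0\cup U_1$ with exactly one edge between the two sets. Divide $L$ into $W$ pairs. For $k=1,\dots,W$, obtain $T_k$ from $T_0$ by joining both nodes of the $k$th pair to a node of $U_0$. The pieces are the single nodes of $L$, so $\sum_{k=1}^W\omega_{T_k}\le0$ is valid by Proposition 2.1. Its support is a tree.

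Each $T_k$ has $d(T_k)=3/W$. By (4), the two sides of (2) are $a\cdot x=W/2$ and $w\cdot d=3/2$. □

### 3.2 What the Block-Tree Inequalities Miss

In the next example, a feasible set must give up $2^{D/2}$ nodes of a $D$-dimensional cube, at a cost of order $D$ per node. The fractional point occasionally gives up half of the cube instead, at constant cost per node. The main task is to show that no block-tree inequality detects this.

We use two standard facts about $\{0,1\}^D$. A set of $s$ nodes has at least $s\log_2(2^D/s)$ outgoing cube edges [11]. By the entropy bound, a Hamming ball of radius $D/10$ has at most $2^{0.47D}$ nodes.

**Theorem 3.2** *There is a constant $D_0$ with the following property. Let $D\ge D_0$ be even, $2^D<\min\{b,h\}$ and $n=b+2^{D/2}$. Then some expansion inequality whose support has no $K_h$ minor has strength at least $D/160$ relative to $\mathcal Q_1^+$.*

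**Proof:** Put $W=2^{D/2}$ and $\eta=40/(DW)$. For large $D$ we have $\eta D\le1$. Write $V=H\cup Z$, where $H=\{0,1\}^D$ has $W^2$ nodes and $Z$ contains the others. Let $o$ be the origin of $H$. Define $\varphi:V\to H$ to be the identity on $H$ and to equal $o$ on $Z$.

For each coordinate $k$, let $R=\{i:\varphi(i)_k=1\}$ with probability $\eta$. With the remaining probability, let $R=\emptyset$. At the point of Lemma 3.1, $d_{ij}$ is $\eta$ times the Hamming distance between $\varphi(i)$ and $\varphi(j)$. In particular, every tree satisfies
$$d(T)\ge\eta\,\big(|\varphi(V(T))|-1\big). \tag{5}$$

**Claim 1.** The point lies in $\mathcal Q_0^+$.

*Proof.* For each $i$ we have $\sum_{j\in H}d_{ij}=\eta DW^2/2=20W$. A tree with at least $b$ nodes contains at least $W^2-W$ nodes of $H$. By (5), its length is at least $\eta(W^2-W-1)$, which exceeds one for large $D$. Lemma 3.1 applies.

**Claim 2.** The point satisfies every valid block-tree inequality.

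*Proof.* Let $T_1,\dots,T_t$ define such an inequality, with common node set $N$. By (3), we must show that $\sum_kd(T_k)\ge t$.

If $t=1$ or $N=\emptyset$, every $T_k$ has more than $b$ nodes by Proposition 2.1, and we have just seen that $d(T_k)\ge1$. If $|\varphi(N)|>2/\eta$, then (5) gives $d(T_k)\ge1$ for all $k$. So assume that $t\ge2$ and $1\le|\varphi(N)|\le2/\eta=DW/20$.

Call a node of $H$ *far* if its Hamming distance from $\varphi(N)$ exceeds $D/10$. For large $D$, the number of nodes of $H$ that are not far is at most
$$\frac{DW}{20}\,2^{0.47D}\le\frac{W^2}{4}.$$

Set aside the nodes that lie in no tree, together with the $t-1$ largest pieces (all pieces, if there are fewer). By Proposition 2.1, fewer than $W$ nodes are set aside. Hence at least $\frac34W^2-W\ge\frac12W^2$ far nodes lie in the remaining pieces. In particular some piece remains, so exactly $t-1$ were set aside. Each remaining piece thus has at most $W/(t-1)\le2W/t$ nodes. It follows that at least $tW/4$ pieces contain a far node.

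For each such piece, follow a path in its tree from a far node until it first reaches $N$. By the triangle inequality, this path has length at least $\eta D/10=4/W$. Every edge of the path has an end in the piece, and no tree edge joins two different pieces. The paths are therefore edge-disjoint, and
$$\sum_kd(T_k)\ge\frac{tW}4\cdot\frac4W=t .$$

**Claim 3.** With $E_H$ the edge set of the cube, the inequality
$$\frac{WD}{2}\,x_o\le\sum_{e\in E_H}d_e+\sum_{j\in H}d_{oj}+WD\sum_{j\in Z}d_{oj} \tag{6}$$
is valid for $\mathcal P_C(b)$.

*Proof.* Let $|S|\le b$. The inequality is clear unless $S$ contains $o$ and all of $Z$. In that case $s=|H\setminus S|\ge W$, and the right-hand side is at least $s\log_2(W^2/s)+s$. This function of $s$ is concave on $[W,W^2]$. Its values at the endpoints are $W(D/2+1)$ and $W^2$, and both are at least $WD/2$.

At our point, the left-hand side of (6) is $WD/4$ and the right-hand side is $20W+20W+0$. The strength is therefore at least $D/160$. Finally, the support consists of a graph on $2^D<h$ nodes with pendant nodes attached, so it has no $K_h$ minor. □

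## 4 Rounding without Exceeding the Size Bound

Fix $(x,y)\in\mathcal Q_0$ and a connected spanning subgraph $G$ of $K_n$ with no $K_h$ minor. We shall construct a random partition of $V$ into parts of at most $b$ nodes that rarely separates the ends of a short edge of $G$.

### 4.1 The Inequalities in Metric Form

The linking inequalities give $d_{ij}\ge|x_i-x_j|$. The cut triangle inequalities give $d_{ik}\le d_{ij}+d_{jk}$. Let $\ell$ be the shortest-path pseudometric of $G$ with edge lengths $d$. Then $\ell\ge d$, with equality on the edges of $G$.

All distances and diameters in this section refer to $\ell$. We write $\operatorname{mst}(A)$ for the minimum $\ell$-length of a spanning tree of the complete graph on $A$.

**Lemma 4.1** *Let $A\subseteq V$ have $b+W$ nodes, $W\ge1$, and let $\xi=\min_{i\in A}x_i$. Then:*

*(i) $\sum_{j\in A}\ell_{ij}\ge Wx_i$ for every $i\in A$;*

*(ii) $\operatorname{mst}(A)\ge\xi$;*

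*(iii) if $(x,y)\in\mathcal Q_1$, every nonempty $N\subseteq A$ satisfies*
$$W\operatorname{mst}(N)+\sum_{j\in A}\ell(j,N)\ge W\xi .$$

**Proof:** We have $\ell_{ij}\ge d_{ij}\ge x_i-y_{ij}$. Summing over $j\in A\setminus\{i\}$, and using $y\ge0$ and the star inequality, gives (i).

Orient a tree $T$ with nodes in $A$ away from a root $r$. Then
$$\omega_T=x_r-\sum_{i\to j}(x_i-y_{ij})\ge\xi-\ell(T). \tag{7}$$
A spanning tree of $A$ contains a subtree with $b+1$ nodes. Its tree inequality and (7) give (ii).

If $|N|>b$, then (iii) follows from (ii) applied to $N$. Otherwise divide $A\setminus N$ into $W$ nonempty sets. Form $T_k$ from a minimum spanning tree of $N$ by joining each node of the $k$th set to a nearest node of $N$. For $W=1$ this is one tree with $b+1$ nodes. For $W\ge2$ the pieces are single nodes. In both cases $\sum_{k=1}^W\omega_{T_k}\le0$ is valid by Proposition 2.1, and summing (7) gives (iii). □

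### 4.2 Random Partitions and Random Cuts

We need the following result of Conroy and Filtser.

**Proposition 4.1** ([5, Theorem 2]) *There are absolute constants $c_0,\gamma_0>0$ with the following property. For every graph with positive edge lengths and no $K_h$ minor, and every $\Delta>0$, its shortest-path metric has a random partition into parts of diameter at most $\Delta$ such that, for $0\le\gamma\le\gamma_0$, each ball of radius $\gamma\Delta$ lies in one part with probability at least $e^{-c_0\gamma\log h}$.*

**Lemma 4.2** *There is a number $\sigma\ge1$ with $\sigma=O(\log\min\{b,h\})$ and the following property. Let $X\subseteq V$ and $\Delta>0$, and suppose that each node of $X$ has at most $2b$ nodes of $X$ within distance $\Delta$. Then $X$ has a random partition into parts of diameter at most $\Delta$ that separates any $i,j\in X$ with probability at most $\sigma\ell_{ij}/\Delta$.*

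**Proof:** For the bound $O(\log h)$, contract the edges of length zero in $G$, apply Proposition 4.1, and restrict the partition to $X$. Put $\gamma=\ell_{ij}/\Delta$. The separation probability is at most $c_0\gamma\log h$ if $\gamma\le\gamma_0$, and at most $1\le\gamma/\gamma_0$ otherwise.

For the bound $O(\log b)$ we use the procedure of [3], as in [14]. Choose $s$ uniformly in $[\Delta/4,\Delta/2]$ and order $X$ uniformly at random. Assign each node to the first node within distance $s$ of it.

List the at most $4b$ nodes of $X$ within distance $\Delta/2$ of $\{i,j\}$ by nondecreasing distance from this pair. If $i$ and $j$ are separated, the first ball that meets the pair contains only one of them. For the $k$th listed node to be its center, $s$ must lie in an interval of length at most $\ell_{ij}$. That node must also precede the $k-1$ nodes listed before it. Hence the separation probability is at most $(4\ell_{ij}/\Delta)\sum_{k\le4b}1/k$. □

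Next we let the diameter vary from node to node, in the spirit of the Whitney-type partitions of [15].

**Lemma 4.3** *Let $X\subseteq V$, and let $f:X\to[0,\infty)$ satisfy $|f_i-f_j|\le\ell_{ij}$. Suppose that each $i\in X$ with $f_i>0$ has at most $2b$ nodes of $X$ within distance $f_i$. Then $X$ has a random partition such that:*

*(i) the nodes with $f_i=0$ are singletons;*

*(ii) every part $C$ has $\operatorname{diam}C\le\min_Cf$ and $\max_Cf\le2\min_Cf$;*

*(iii) $\max\{f_i,f_j\}\Pr[i,j\text{ are separated}]\le4\sigma\ell_{ij}$ for all $i,j\in X$.*

**Proof:** Choose $\theta$ uniformly in $[0,1)$ and put $\Delta_k=2^{k+\theta}$ for $k\in\mathbb Z$. Partition each level $\{i:\Delta_k\le f_i<2\Delta_k\}$ by Lemma 4.2 with $\Delta=\Delta_k$, and make the other nodes singletons. This gives (i) and (ii).

For (iii), assume that $f_i\ge f_j$ and $f_i>0$. If $f_j<f_i/2$, then $f_i\le2\ell_{ij}$ and we are done. Otherwise the two nodes lie in different levels with probability
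$$\log_2(f_i/f_j)\le2(1-f_j/f_i)\le2\ell_{ij}/f_i .$$
If they share level $k$, they are separated with probability at most $\sigma\ell_{ij}/\Delta_k\le2\sigma\ell_{ij}/f_i$. Adding the two bounds gives (iii). □

The last tool turns a long spanning tree into a random cut with many nodes on each side. It adapts the moats of [10]. For $A\subseteq V$ and $1\le k\le|A|$, the *$k$-radius* of $i\in A$ is the least $\rho_i\ge0$ such that $B_i=\{j\in A:\ell_{ij}\le\rho_i\}$ has at least $k$ nodes. The triangle inequality gives $|\rho_i-\rho_j|\le\ell_{ij}$.

**Lemma 4.4** *Let $\rho$ be the $k$-radius in $A$. Let $N\subseteq A$ satisfy $\ell_{ij}>4\max\{\rho_i,\rho_j\}$ for distinct $i,j\in N$, and suppose that $\mu=\operatorname{mst}(N)>0$. Then there is a random set $R\subseteq A$ with $k\le|R|\le|A|-k$ that separates any $u,v\in A$ with probability at most $8\ell_{uv}/\mu$.*

**Proof:** For $s>0$, join two nodes of $N$ when their distance is at most $2s$. Consider the pairs $(K,s)$ in which $K\ne N$ is a component of this graph. Give them counting measure in $K$ and Lebesgue measure in $s$. The number of components exceeds by one the number of edges longer than $2s$ in a minimum spanning tree of $N$. So the total measure is finite and at least $\mu/2$.

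A singleton $\{i\}$ is a component for all $s<\frac12\ell(i,N\setminus\{i\})$, and this bound exceeds $2\rho_i$. Discard the pairs $(\{i\},s)$ with $s<\rho_i$. At least half of the measure remains, hence at least $\mu/4$. Choose a remaining pair according to the normalized measure, and set
$$R=\{v\in A:\ell(v,K)\le s\}.$$

Some $i\in K$ has $\rho_i\le s$. This holds by construction if $|K|=1$, and otherwise because $4\rho_i<\ell_{ij}\le2s$ for some $i,j\in K$. Thus $R\supseteq B_i$ and $|R|\ge k$.

Now take $j\in N\setminus K$. For all $v\in B_j$ and $i\in K$,
$$\ell_{vi}\ge\ell_{ij}-\rho_j\ge\tfrac34\ell_{ij}>s .$$
So $R$ misses $B_j$, and $|R|\le|A|-k$.

Finally, fix a node $i\in N$ nearest to $u$. If $u\in R$, then $\ell_{ui}\le s$ and $\ell(i,K)\le2s$. Hence $K$ is the component containing $i$, and is determined by $s$. If also $v\notin R$, then $s<\ell_{ui}+\ell_{uv}$. The pairs with $u\in R$ and $v\notin R$ therefore have measure at most $\ell_{uv}$. By symmetry, the separation probability is at most $2\ell_{uv}/(\mu/4)$. □

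### 4.3 Splitting an Oversized Part

Define
$$\lambda_1=512\,\sigma,\qquad\lambda_0=512\,\sigma+8\sqrt b .$$

**Proposition 4.2** *Let $(x,y)\in\mathcal Q_p$, where $p\in\{0,1\}$. Let $A\subseteq V$ satisfy $|A|>b$, $\xi=\min_Ax>0$ and $\operatorname{diam}A\le\xi/32$. Then $A$ has a random partition into parts of at most $b$ nodes that separates any $i,j\in A$ with probability at most $\lambda_p\ell_{ij}/\xi$.*

**Proof:** Since $\mathcal Q_p$ is a cone, we may scale so that $\xi=1$. Write $m=|A|=b+W$. Lemma 4.1(i) gives $W\le m/32$, and so $m\le2b$. Any set $R$ with $W\le|R|\le m-W$ splits $A$ into two parts of at most $b$ nodes.

Let $\rho$ be the $W$-radius in $A$, and note that $\rho_i\le1/32$. Cases 1 and 2 below cover $p=1$. Cases 1, 3 and 4 cover $p=0$.

**Case 1.** $\sum_{i\in A}\rho_i\ge W/8$.

We assemble $R$ from small parts. Apply Lemma 4.3 to $A$ with $f=\rho/2$, and put $\rho_C=\min_C\rho$ for each part $C$. Only parts with $\rho_C>0$ will be used. Such a part has diameter less than $\rho_C$, so it has fewer than $W$ nodes.

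By Lemma 4.3(ii), $M=\sum_C|C|\rho_C\ge W/16$. The numbers $q_C=2W\rho_C/M$ therefore satisfy
$$q_C\le32\rho_C\le1,\qquad\sum_C|C|\,q_C=2W .$$
The last equation cuts a polytope out of the unit cube, and each vertex of this polytope has at most one fractional coordinate. Choose a random vertex with mean $q$. Round its fractional coordinate, if any, to $0$ or $1$ at random, preserving the mean. Let $R$ be the union of the parts whose coordinate is $1$.

Then $W<|R|<3W\le m-W$, and each part $C$ is selected with probability $q_C$. The set $R$ can separate $i$ and $j$ only if the partition does. Given such a partition, it does so with probability at most $32(\rho_i+\rho_j)\le128\max\{f_i,f_j\}$. By Lemma 4.3(iii), the overall probability is at most $512\sigma\ell_{ij}$.

**Case 2.** $\sum_{i\in A}\rho_i<W/8$ and $p=1$.

We choose centers greedily, as in facility location [17]. Start with $N=\emptyset$ and scan $A$ by nondecreasing radius. Add $j$ to $N$ unless $N$ already has a node within distance $4\rho_j$ of it.

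At the end, $\ell_{ij}>4\max\{\rho_i,\rho_j\}$ for distinct $i,j\in N$, and
$$\sum_{j\in A}\ell(j,N)\le4\sum_{j\in A}\rho_j<W/2 .$$
Lemma 4.1(iii) now gives $\operatorname{mst}(N)>1/2$. This is the only use of the block-tree inequalities. Lemma 4.4 with $k=W$ yields $R$, with separation probability at most $16\ell_{ij}$.

**Case 3.** $\sum_{i\in A}\rho_i<W/8$ and $W\ge\sqrt b$.

Some node $r$ has $\rho_r<W/(8m)$. At least $W$ nodes of $A$ are farther than $5W/(8m)$ from $r$. Otherwise $\sum_{j\in A}\ell_{rj}\le W/32+5W/8<W$, contrary to Lemma 4.1(i).

Let $R$ be the ball in $A$ around $r$ whose radius is uniform in $[W/(8m),5W/(8m)]$. Then $W\le|R|\le m-W$. The separation probability is at most $2m\ell_{ij}/W\le4\sqrt b\,\ell_{ij}$.

**Case 4.** $W<\sqrt b$.

Start from the partition $\{A\}$. While some part $A'$ has more than $b$ nodes, split it by Lemma 4.4 with $k=1$. Here all radii are zero, and we let $N$ contain one node from each class of nodes of $A'$ at mutual distance zero. Lemma 4.1(ii) gives $\operatorname{mst}(N)=\operatorname{mst}(A')\ge1$. Each round thus separates $i$ and $j$ with conditional probability at most $8\ell_{ij}$.

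Since $m\le2b$, there is never more than one oversized part. It loses a node in every round, so there are at most $W$ rounds. The total probability is at most $8\sqrt b\,\ell_{ij}$. □

**Theorem 4.1** *Let $(x,y)\in\mathcal Q_p$, where $p\in\{0,1\}$, and let $G$ be a graph on $V$ with no $K_h$ minor. There is a random partition of $V$ into parts of at most $b$ nodes such that*
$$\max\{x_i,x_j\}\Pr[i,j\text{ are separated}]\le\Lambda_p\,d_{ij}\qquad\text{for every edge }ij\text{ of }G,$$
*where $\Lambda_0=O(\sqrt b)$ and $\Lambda_1=O(\log\min\{b,h\})$.*

**Proof:** Joining components by bridges creates no $K_h$ minor, so assume that $G$ is connected. We apply Lemma 4.3 to $V$ with $f=x/32$. To check its hypothesis, let $x_i>0$ and let $A$ be the ball of radius $x_i/32$ around $i$. If $|A|>b$, Lemma 4.1(i) gives $|A|-b\le|A|/32$, so $|A|\le2b$.

Every oversized part of the resulting partition satisfies the hypotheses of Proposition 4.2, and $x\le2\xi$ on that part. Split each of them by that proposition. The first stage contributes at most $128\sigma\ell_{ij}$ to the left-hand side, and the second at most $2\lambda_p\ell_{ij}$. Since $\ell=d$ on the edges of $G$, we may take $\Lambda_p=128\sigma+2\lambda_p$. □

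## 5 Worst-Case Strength

We can now prove the main result. Suprema are taken over all $n$ and all inequalities of the stated kind.

**Theorem 5.1** *Let $b\ge2$ and $h\ge3$.*

*(i) Relative to either $\mathcal Q_0$ or $\mathcal Q_0^+$, the supremum of the strengths of expansion inequalities is $\Theta(\sqrt b)$. This remains true if the support must be a tree.*

*(ii) Relative to either $\mathcal Q_1$ or $\mathcal Q_1^+$, the supremum of the strengths of expansion inequalities whose support has no $K_h$ minor is $\Theta(\log\min\{b,h\})$. For unrestricted supports it is $\Theta(\log b)$.*

**Proof:** The lower bounds follow from Theorems 3.1 and 3.2. In the latter, take the largest admissible even $D$. For parameters too small for these theorems, it suffices that every strength is at least one.

For the upper bounds, let $a\cdot x\le w\cdot d$ be an expansion inequality with support $G$, and let $(x,y)\in\mathcal Q_p$. For an unrestricted support take $h=n+1$. Draw the partition of Theorem 4.1. For each part $C$ and each $\tau>0$, the set $S=\{i\in C:x_i>\tau\}$ has at most $b$ nodes. Hence $a(S)\le w(\delta(S))$.

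Sum these inequalities over $C$ and integrate over $\tau$. The left-hand side becomes $a\cdot x$. On the right, $w_{ij}$ is multiplied by $|x_i-x_j|\le d_{ij}$ if $i$ and $j$ share a part, and by $x_i+x_j$ otherwise. Taking expectations gives
$$a\cdot x\le(1+2\Lambda_p)\,w\cdot d .\qquad\square$$

The logarithmic gap also survives every further family of expansion inequalities whose supports exclude a fixed minor.

**Corollary 5.1** *Add to $\mathcal Q_1^+$ all expansion inequalities whose support has no $K_h$ minor. For some $n$, an expansion inequality still has strength $\Omega(\log b/\log h)$ relative to the resulting relaxation.*

**Proof:** Let $\kappa=O(\log h)$, with $\kappa\ge1$, be an upper bound from Theorem 5.1(ii). Take the construction of Theorem 3.2 with the largest even $D$ such that $2^D<b$. We may assume that $D$ is large and $\kappa\le D$, since otherwise the assertion is trivial.

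Replace $\eta$ by $\kappa\eta$. This is possible because $\kappa\eta D\le40D/W\le1$. The new point has the same $x$, and $d$ is multiplied by $\kappa$. It remains in $\mathcal Q_1^+$ by Lemma 3.1 and (3). It satisfies all the added inequalities by the choice of $\kappa$. At this point, the two sides of (6) have ratio $D/(160\kappa)$. □

Our second consequence concerns min-cut clustering [13], where the tree inequalities originated. Take unit node sizes and nonnegative edge weights $w$ on a graph $G$. The problem is to partition $V$ into any number of parts of at most $b$ nodes, minimizing the weight of the edges between parts. The incidence vectors of the parts sum to a point of the cone $\mathcal Q_p$. Hence
$$\min\Big\{\sum_ew_e(1-y_e):(\mathbf 1,y)\in\mathcal Q_p\Big\} \tag{8}$$
is a relaxation of this problem.

**Corollary 5.2** *Over graphs with no $K_h$ minor, the worst-case integrality gap of (8) is $\Theta(\sqrt b)$ for $p=0$ and $\Theta(\log\min\{b,h\})$ for $p=1$.*

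**Proof:** When $x=\mathbf 1$ we have $d_e=2(1-y_e)$, so Theorem 4.1 gives the upper bounds.

For the lower bounds, take a point $(x,y)$ and an inequality $a\cdot x\le w\cdot d$ from Section 3. The point $(2x,2y)$ is feasible in (8) and has value $w\cdot d$. Summing $a(S)\le w(\delta(S))$ over the parts of any feasible partition shows that its cost is at least $a(V)/2=a\cdot x$. The gap is thus at least the ratio $a\cdot x/w\cdot d$ computed there. □

## 6 Conclusions

The block-tree inequalities of [16] reduce the worst-case strength of expansion inequalities from $\Theta(\sqrt b)$ to $\Theta(\log b)$. A complete description of the Boolean Quadric Polytope improves neither order. Together with (1), the block-tree inequalities imply every expansion inequality whose support excludes a fixed minor, up to a constant factor. Expansion inequalities that remove the remaining logarithm must therefore have supports with unbounded clique minors.

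The rounding uses at most one block-tree inequality per oversized part. Its pieces are single nodes, and it is found by a greedy scan and a minimum spanning tree computation. This suggests a separation heuristic, which we have not tested.

We have not optimized the constants, and the exact worst-case strength for tree supports remains open. Our upper bounds also leave open the strength of inequalities with negative edge coefficients or a positive right-hand side.
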